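# Stacked Snowflakes: Universal Graph Embedding with an Optimally Relaxed Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural snowflake is a trainable increasing function $f$ that replaces the Euclidean distance by $f(\|x-y\|)$. Sáez de Ocáriz Borde and Kratsios proved that every weighted graph on $n$ vertices embeds isometrically into such a geometry, at the price of relaxing the triangle inequality by a factor $2^{O(n)}$. We show that one neural snowflake cannot do better, but that the composition of two reduces the factor to $2^{O(\sqrt n)}$. Up to the constant in the exponent, this is optimal among all non-decreasing functions $f$, in every dimension. For unweighted graphs the optimal factor is $\Theta(n)$. The proof rests on a new theorem about metric transforms: for $1/n\le\delta\le1$, every $n$-point metric becomes exactly Euclidean under an increasing function lying within a factor $1+\delta$ of $t^\theta$, with $\theta$ of order $\sqrt{\delta/n}$. This order is sharp, whereas pure powers only allow order $1/n$. Finally, if monotonicity is abandoned, the optimal factor in dimensions at least two is $\Theta(\log n)$.

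## 1 Introduction

Latent graph inference places the nodes of a graph in a continuous space and recovers edges from the distances there. Euclidean space cannot reproduce all graph distances, so it is natural to learn the geometry together with the encoder. Sáez de Ocáriz Borde & Kratsios (2024), henceforth [BK], do so with distances $\|x-y\|_f=f(\|x-y\|)$, where $f$ is a monotone network called a *neural snowflake*. Their main result [BK, Theorem 2] states that every weighted graph on $n$ vertices is embedded isometrically into some such geometry by a ReLU multilayer perceptron (MLP). The geometry satisfies
$$\|x-y\|_f\le C\big(\|x-z\|_f+\|z-y\|_f\big)\tag{1}$$
with $C=2^{O(1/\log(1+1/(n-1)))}=2^{O(n)}$. The constant $C$ measures how far the learned geometry is from being a metric. We determine how small it can be made.

**Contributions.** We prove universal isometric embedding with $C=2^{O(\sqrt n)}$, and with $C=O(n)$ for unweighted graphs. The only change to the model is that two one-layer neural snowflakes are composed. We show that some change is necessary, and that both new bounds are of optimal order for *every* non-decreasing $f$. The main ingredient is a sharp extension of the theorem of Deza & Maehara (1990) from powers of a metric to transforms that are close to powers. We also determine the optimal order of $C$ when $f$ need not be monotone.

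## 2 Background

**Related Work.** Deza & Maehara (1990) proved that $d^\theta$ is Euclidean for every $n$-point metric $d$ when $0<\theta\le0.72/n$. The embedding in [BK] comes from this theorem, with $f(s)=s^{1/\theta}$. Complete bipartite graphs show that the order $1/n$ cannot be improved; see also Sánchez (2012).

An isometric embedding with increasing $f$ preserves the order of all distances. Order-preserving Euclidean embeddings always exist, by perturbing a regular simplex, and their dimension was studied by Bilu & Linial (2005) and Alon et al. (2008). That construction gives no bound on $C$ in terms of $n$ alone. The embeddings of Assouad (1983) and Bourgain (1985), and recent ones for snowflakes (Naor & Ren, 2026) and into surfaces (Liu, Li & Li, 2026), allow distortion.

Neural spacetimes (Sáez de Ocáriz Borde et al., 2025) extend [BK] to directed graphs using coordinatewise distances. Their embedding theorem states no bound on $C$. As in [BK], we consider only functions of the Euclidean distance. Without that restriction, Fréchet's embedding into $\ell_\infty^n$ gives $C=1$.

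**Graphs.** Throughout, $\mathcal G=(V,E,W)$ is a connected graph with positive edge weights, $V\subset\mathbb R^D$, and $n=\#V\ge2$. Its shortest-path metric is $d_{\mathcal G}$. Its *aspect ratio* $\Delta$ is the largest distance divided by the smallest non-zero distance. Unweighted graphs have $\Delta<n$.

**Quasi-Metric Spaces.** A *profile* is a function $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A *representation of $\mathcal G$ with constant $C$* consists of a map $\mathcal E:V\to\mathbb R^N$ and a profile $f$ such that (1) holds on all of $\mathbb R^N$ and
$$d_{\mathcal G}(u,v)=\|\mathcal E(u)-\mathcal E(v)\|_f\qquad(u,v\in V).$$
Taking $z$ to be a midpoint in (1) gives
$$f(2s)\le 2C f(s).\tag{2}$$
Conversely, (1) holds if $f$ is non-decreasing and $f(2s)\le Cf(s)$ for all $s$, because $\|x-y\|\le2\max\{\|x-z\|,\|z-y\|\}$.

## 3 Multiscale Geometries via Stacked Snowflakes

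The activation $\sigma_{a,b}$ of [BK] sends a vector $u$ to the matrix with rows
$$\big(1-e^{-|u_j|},\ |u_j|^a,\ \log(1+|u_j|)^b\big).$$
A *neural snowflake* is a scalar function obtained by composing layers $t\mapsto B\,\sigma_{a,b}(At)\,c$ and raising the output to a power at least $1$. Here $A$, $B$ and $c\in\mathbb R^3$ are non-zero and have non-negative entries, $0<a\le1$, and $0\le b\le1$. All hidden units are non-negative, non-decreasing and concave. Hence a profile given by a neural snowflake is non-decreasing, and $\log f$ is concave on $(0,\infty)$.

We apply the large power first instead of last.

**Definition 1 (Stacked Snowflake).** A *stacked snowflake* of width $M$ is a function
$$f(s)=\eta s+\sum_{i=1}^M\beta_i\big(1-e^{-(s/\tau_i)^p}\big),\qquad p\ge1,\quad \eta,\beta_i,\tau_i>0.\tag{3}$$
A *signed* stacked snowflake is a profile of the same form with arbitrary real $\beta_i$.

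A stacked snowflake is strictly increasing, so its nearest neighbours are the Euclidean ones. It is the composition of two one-layer neural snowflakes. The first is $s\mapsto s^p$. The second has $A=(\tau_i^{-p})_i$, $B=(\beta_i)_i$, $a=1/p$, $c=(1,\eta/\sum_i\beta_i\tau_i^{-1},0)$ and output power $1$.

## 4 Embedding Guarantees

All proofs are in Appendix B.

### 4.1 Universal Graph Embedding

#### 4.1.1 Subexponential Relaxation Is Impossible With One Snowflake

No sharper analysis of the original model can improve the order of its guarantee.

**Proposition 1 (One Snowflake Requires Exponential Relaxation).** Let $n\ge4$ and $m=\lfloor n/2\rfloor$. Every representation of the unweighted graph $K_{m,n-m}$ whose profile is a neural snowflake has $C\ge2^{m-2}$, whatever the depth, width and dimension.

#### 4.1.2 Optimal Relaxation Is Possible With Two

The following is our main result.

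**Theorem 1 (Universal Graph Embedding with Optimal Relaxation).**

(i) **Upper Bound.** There is an absolute constant $c_0$ such that every weighted graph on $n$ vertices has a representation $(\mathcal E,f)$ in $\mathbb R^{n-1}$ with constant
$$C\le\min\big\{2^{c_0\sqrt n},\ 64\Delta\big\}.$$
Here $\mathcal E$ is a ReLU MLP with one hidden layer of width $n-1$, and $f$ is a stacked snowflake of width $O(n^2+\log\Delta)$.

(ii) **Optimality for Weighted Graphs.** For each $n\ge8$ there is a weighted graph on $n$ vertices for which every representation with a non-decreasing profile, in any dimension, has
$$C\ge\tfrac13\,(3/2)^{\lfloor\sqrt{n/2}\rfloor}.$$

(iii) **Optimality for Unweighted Graphs.** There are unweighted graphs on $n$ vertices for which every representation with a non-decreasing profile, in any dimension, has $C=\Omega(n)$.

The dimension $n-1$ is also optimal for strictly increasing profiles, since the complete graph must then be mapped to a regular simplex.

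**Comparison: The Original Guarantee.** Theorem 1 replaces $2^{O(n)}$ in [BK, Theorem 2] by $2^{O(\sqrt n)}$, and by $64n$ for unweighted graphs. It retains exact isometry, monotonicity and a closed-form distance. The cost is a wider network $f$, since the profile used in [BK] has constant size. Our proof gives $c_0=50000$, which we have not optimized, so the gain for arbitrary weights is asymptotic.

### 4.2 Euclidean Transforms Near a Pure Power

Call a finite distance function *Euclidean* if it is realized by points of a Euclidean space. Let $\theta^\star(n,\delta)$ be the supremum of those $\theta>0$ with the following property: for every $n$-point metric $d$ there is a continuous, strictly increasing $h$ such that $h\circ d$ is Euclidean and
$$t^\theta\le h(t)\le(1+\delta)\,t^\theta\qquad(t\ge0).$$
The case $\delta=0$ is that of Deza and Maehara, where the order is $1/n$.

**Theorem 2 (Sharp Order of the Exponent).** For $n\ge4$ and $1/n\le\delta\le1$,
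$$2^{-16}\sqrt{\delta/n}\ \le\ \theta^\star(n,\delta)\ \le\ 12\sqrt{\delta/n}.$$

The square root has a simple explanation. A bipartite configuration of $2m$ points limits the growth of $h$ across one scale to a factor $1+O(1/m)$. With $n$ points, one can therefore keep the growth of $h$ bounded across about $\sqrt n$ consecutive scales. The work lies in showing that no metric space can obstruct substantially more scales. We do this by duality and a clustering inequality for arbitrary measures (Lemma 2).

### 4.3 Representation Guarantees Leveraging Signed Weights

If nearest neighbours need not agree with the Euclidean ones, classical tools give much smaller constants.

**Theorem 3 (Isometric Embedding with Signed Weights).** Every weighted graph on $n$ vertices has a representation in dimension $O(\log n)$ with $C=O(\log n)$, by a ReLU MLP and a signed stacked snowflake of width $n(n-1)$. Conversely, there are unweighted graphs on $n$ vertices for which every representation in dimension at least $2$, with any profile, has $C=\Omega(\log n)$.

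*Table 1: Optimal worst-case constants $C$. The upper bound in the first row is from [BK].*

| Profile | Weighted | Unweighted | Dimension used | Result |
|---|---|---|---|---|
| One neural snowflake | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $n-1$ | Proposition 1 |
| Stacked, or any non-decreasing | $2^{\Theta(\sqrt n)}$ | $\Theta(n)$ | $n-1$ | Theorem 1 |
| Signed, or any (with $N\ge2$) | $\Theta(\log n)$ | $\Theta(\log n)$ | $O(\log n)$ | Theorem 3 |

## 5 Conclusion

The exponential relaxation in the original universal embedding theorem comes from the log-concavity of a single neural snowflake. Composing two removes this obstruction and attains the best order available to any monotone function of the Euclidean distance. Our results concern representation only. The exponent $p$ in (3) may be large, and we make no claim about training. The best constant $c_0$ remains to be determined.

## A Additional Background

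**Schoenberg's Criterion** (Schoenberg, 1938). A symmetric $n\times n$ matrix $A$ with zero diagonal is the matrix of squared distances of $n$ points in $\mathbb R^{n-1}$ if and only if $\xi^\top A\xi\le0$ whenever $\sum_x\xi_x=0$. Call $A$ *strictly negative* if this inequality is strict for all such $\xi\ne0$. This is an open condition among symmetric matrices with zero diagonal.

**Low-Distortion Embeddings** (Bourgain, 1985; Johnson & Lindenstrauss, 1984). Every $n$-point metric space has a map $\varphi$ into Euclidean space of dimension $O(\log n)$ with $d(x,y)\le\|\varphi(x)-\varphi(y)\|\le O(\log n)\,d(x,y)$.

**Expanders** (Friedman, 2008). For all large $n$ there is a $16$-regular graph on $n$ vertices whose second adjacency eigenvalue is at most $8$.

**MLPs.** Every map $V\to\mathbb R^N$ is the restriction of a ReLU MLP with one hidden layer of width $n-1$. Indeed, take a linear functional $\omega$ with distinct values $c_1<\dots<c_n$ on $V$. The constant function $1$ and the functions $\operatorname{ReLU}(\omega-c_i)$, $i<n$, have an invertible triangular evaluation matrix on $V$. It therefore suffices to construct our encoders as maps on $V$.

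## B Proofs

### B.1 Lemmata

Let $(X,d)$ be a finite metric space and $\mu$ a non-negative measure on it. Sets of ordered pairs are measured by $\mu^2=\mu\otimes\mu$, and $B(z,t)$ denotes a closed ball. Given $t>0$ and a partition of $X$, call a pair $(x,y)$ *wrong* if exactly one of the following holds: $d(x,y)\le t$; the points $x,y$ lie in the same cell.

The first lemma is the pivoting argument of Ailon, Charikar & Newman (2008), with a deterministic choice of pivot as in van Zuylen & Williamson (2009).

**Lemma 1 (Pivoting).** For each $t>0$ there is a partition of $X$ into cells of diameter at most $2t$ whose wrong pairs have measure at most $3\mu^2\{t<d\le2t\}$.

*Proof.* For $z\in X$ put
$$I(z)=\mu^2\{(x,y):x,y\in B(z,t),\ d(x,y)>t\},$$
$$O(z)=\mu^2\{(x,y):x\in B(z,t),\ y\notin B(z,t),\ d(x,y)\le t\}.$$
Both $\sum_z\mu_zI(z)$ and $\sum_z\mu_zO(z)$ equal the product measure of the triples $(a,b,c)$ with $d(a,b)\le t$, $d(b,c)\le t$ and $d(a,c)>t$. Hence some $z$ has $O(z)\le I(z)$.

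Make $B(z,t)$ a cell. The wrong pairs meeting it have measure $I(z)+2O(z)\le3I(z)$. The pairs counted by $I(z)$ lie inside this cell and satisfy $t<d\le2t$. Now apply induction to $X\setminus B(z,t)$. ∎

Let $\kappa(s)=\min\{1,\max\{0,2-s\}\}$. This function is $1$-Lipschitz, and $\kappa(s/r)=\mathbb P(s\le t)$ when $t$ is uniform on $[r,2r]$. Define the *clustering error*
$$\varepsilon(\mu,r)=\min_{\mathcal P}\sum_{x,y}\mu_x\mu_y\,\Big|\kappa\big(d(x,y)/r\big)-\mathbb P(x,y\text{ lie in the same cell of }\mathcal P)\Big|,$$
where $\mathcal P$ ranges over random partitions of $X$ into cells of diameter at most $4r$. The minimum exists by compactness.

The next lemma is the key estimate. Its quadratic decay in $L$ produces the square root in Theorems 1 and 2. The first step uses random landmarks, as in Thorup & Zwick (2005) and Kleinberg, Slivkins & Wexler (2009).

**Lemma 2 (One Scale in $L$ Clusters Well).** If $r_1,\dots,r_L>0$ satisfy $r_{k+1}\ge4r_k$, then
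$$\min_{k}\varepsilon(\mu,r_k)\le 2^{19}\,\frac{\mu(X)^2}{L^2}.$$

*Proof.* By homogeneity we may assume $\mu(X)=1$.

*Step 1 - Landmarks.* Draw $x,y,z_1,\dots,z_L$ independently from $\mu$. By symmetry, $y$ is strictly closer to $x$ than every $z_i$ with probability at most $1/(L+1)$. We can therefore fix a non-empty set $Z$ of at most $L$ points such that $\rho(x)=d(x,Z)$ satisfies
$$\mu^2\{(x,y):d(x,y)<\rho(x)\}\le1/L.$$
Let $z(x)$ be a nearest point of $Z$ to $x$, and let $\nu$ be the image of $\mu$ under $x\mapsto z(x)$. Put
$$a_k=\frac1{r_k}\sum_x\mu_x\,\rho(x)\mathbf 1_{\rho(x)\le8r_k},\qquad b_k=\mu^2\{(x,y):r_k<d(x,y)\le4r_k,\ d(x,y)<\rho(x)\}.$$
A geometric series for each $x$, and the disjointness of the intervals $(r_k,4r_k]$, give
$$\sum_ka_k\le8\cdot\tfrac43\le11,\qquad\sum_kb_k\le1/L.\tag{4}$$

*Step 2 - Separated Centres.* Put $r_{L+1}=4r_L$. For a map $\pi:Z\to Z$ define
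$$U_k(\pi)=\frac1{r_k}\sum_{z\in Z}\nu_z\,d(z,\pi z),\qquad \Psi_k(\pi)=\sum_{c\in\pi(Z)}\sqrt{\nu(\pi^{-1}c)}+\tfrac14\sqrt{U_k(\pi)}.$$
Among the minimizers of $\Psi_k$, let $\pi_k$ have an image of least cardinality. Write $u_k=U_k(\pi_k)$.

We claim that distinct points of $\pi_k(Z)$ are more than $4r_k$ apart. Otherwise, take distinct $c,c'$ in the image with $d(c,c')\le4r_k$, whose fibres have masses $w\le w'$. Redirect the fibre of $c$ to $c'$. Then $U_k$ increases by at most $4w$, so the second term of $\Psi_k$ increases by at most $\sqrt w/2$. The first term decreases by
$$\sqrt w+\sqrt{w'}-\sqrt{w+w'}\ge\sqrt w/2,$$
since $(\sqrt{w'}+\sqrt w/2)^2\ge w'+w$. This gives a minimizer with a smaller image, a contradiction.

Since $r_{k+1}\ge4r_k$, we have
$$\min\Psi_{k+1}\le\Psi_{k+1}(\pi_k)\le\min\Psi_k-\tfrac18\sqrt{u_k}.$$
Also $\min\Psi_1\le\Psi_1(\mathrm{id})=\sum_z\sqrt{\nu_z}\le\sqrt L$. Telescoping yields
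$$\sum_{k=1}^L\sqrt{u_k}\le8\sqrt L.\tag{5}$$

*Step 3 - Choosing the Scale.* By (4) and (5), fewer than $L/4$ indices have $a_k>44/L$, fewer than $L/4$ have $b_k>4/L^2$, and fewer than $L/2$ have $u_k>256/L$. Fix an index $k\le L$ with none of these properties. Write $r=r_k$, $Y=\pi_k(Z)$, $\gamma(x)=d(x,Y)$, and
$$e(x)=\frac1r\Big(\rho(x)\mathbf 1_{\rho(x)\le8r}+d\big(z(x),\pi_kz(x)\big)\Big).$$
Then $\rho\le\gamma$, and
$$\sum_x\mu_xe(x)=a_k+u_k\le\frac{300}L,\qquad \rho(x)\le8r\ \Longrightarrow\ \gamma(x)\le r\,e(x).\tag{6}$$

*Step 4 - The Partition.* Draw $t$ uniformly from $[r,2r]$. The balls $B(c,t)$, $c\in Y$, are disjoint by Step 2. Take them as cells, and partition the remaining points by Lemma 1. All cells have diameter at most $4r$, so $\varepsilon(\mu,r)$ is at most the expected measure of the wrong pairs.

We first show that a fixed pair $(x,y)$ is wrong and meets one of the balls with probability at most $2e(x)e(y)$. By symmetry assume $\gamma(x)\le\gamma(y)$, and let $c\in Y$ be nearest to $x$. If the event occurs, then $x\in B(c,t)$, and exactly one of $d(x,y)$ and $d(c,y)$ is at most $t$. These two numbers differ by at most $\gamma(x)$, so the probability is at most $\gamma(x)/r$.

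Suppose the event occurs for some $t$. Then
$$\gamma(y)\le d(c,y)\le t+\gamma(x)\le4r.$$
Moreover $\gamma(y)>r/2$. If not, then $d(c,y)\le5r/2$, so the centre nearest to $y$ is within $3r$ of $c$ and hence equals $c$. Then $d(c,y)\le r/2$ and $d(x,y)\le r$ are both at most $t$, a contradiction. Now (6) applies to both points and gives $e(x)\ge\gamma(x)/r$ and $e(y)>1/2$. This proves the asserted bound.

By Lemma 1, the wrong pairs that avoid the balls have measure at most
$$3\mu^2\{(x,y):\gamma(x)>r,\ \gamma(y)>r,\ r<d(x,y)\le4r\}.$$
A pair in this set either is counted by $b_k$, or satisfies $\rho(x)\le d(x,y)\le4r$ and hence $\rho(y)\le8r$. In the second case $e(x)e(y)>1$ by (6). Altogether,
$$\varepsilon(\mu,r)\le5\Big(\sum_x\mu_xe(x)\Big)^2+3b_k\le\frac{450012}{L^2}\le\frac{2^{19}}{L^2}.\qquad∎$$

The next lemma converts a function of controlled growth into a network.

**Lemma 3 (Interpolation by Stacked Snowflakes).** Let $g:(0,\infty)\to(0,\infty)$ be such that $g(s)/s$ is strictly increasing and $g(4s)\le\Lambda g(s)$ for all $s$. For every non-empty finite $F\subset(0,\infty)$ there is a stacked snowflake $f$ with $f=g$ on $F$ that satisfies (1) with $C=4\Lambda$. Its width is $O(\#F+\log(\max F/\min F))$.

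*Proof.* Enlarge $F$ to a set of nodes $s_0<\dots<s_M$, where $s_0$ and $s_M$ are distinct powers of $2$ and all intermediate powers of $2$ are included. This is possible within the stated width. Choose $\tau_i\in(s_{i-1},s_i)$.

The equations $f(s_j)=g(s_j)$ form a square linear system for $(\eta,\beta_1,\dots,\beta_M)$. As $p\to\infty$ it converges to the invertible triangular system $\eta s_j+\sum_{1\le i\le j}\beta_i=g(s_j)$, whose solution is
$$\eta=g(s_0)/s_0,\qquad\beta_j=g(s_j)-g(s_{j-1})-\eta(s_j-s_{j-1}).$$
These numbers are positive because $g(s)/s$ is strictly increasing. For large $p$, the original system therefore has a positive solution, which converges to this one. Increasing $p$ further, we may also assume
$$f(s)\le2\eta s\quad(0\le s\le s_0),\qquad\sum_i\beta_i\le2f(s_M).$$
The first bound uses $1-e^{-(s/\tau_i)^p}\le(s/s_0)(s_0/\tau_i)^p$, and the second uses $s_M>\tau_i$.

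It remains to check $f(2s)\le4\Lambda f(s)$. Note that $\Lambda\ge1$ and $f(s)\ge\eta s$.

- If $s_0\le s\le s_M/2$, take a power $u$ of $2$ with $u\le s<2u$. Both $u$ and $\min\{4u,s_M\}\ge2s$ are nodes, so $f(2s)\le g(4u)\le\Lambda g(u)\le\Lambda f(s)$.
- If $s\le s_0/2$, then $f(2s)\le4\eta s\le4f(s)$.
- If $s_0/2<s<s_0$, the first case gives $f(2s)\le\Lambda f(s_0)\le2\Lambda\eta s_0\le4\Lambda f(s)$.
- If $s>s_M/2$, the first case gives $f(s_M)\le\Lambda f(s)$. Thus $f(2s)\le2\eta s+\sum_i\beta_i\le(2+2\Lambda)f(s)$. ∎

### B.2 Construction of the Euclidean Transform

**Proposition 2 (Euclidean Transforms).** Let $(X,d)$ be a metric space with $n\ge2$ points. Let $\ell,m$ be positive integers with $\ell^2m\ge2^{24}n$, and put $\theta=1/(4\ell m)$. There is a continuous, strictly increasing $h$ such that $h\circ d$ is Euclidean, $h(t)/t$ is strictly decreasing for $t>0$, and
$$t^\theta\le h(t)\le2^{1/m}t^\theta\qquad(t\ge0).$$

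*Proof.*

*Step 1 - A Convex Family of Transforms.* Divide $\mathbb Z$ into blocks $J_i=\{i\ell,\dots,(i+1)\ell-1\}$. For non-negative numbers $(\lambda_k)_{k\in\mathbb Z}$ summing to $1$ on each block, put
$$H_\lambda(t)=\sum_{i\in\mathbb Z}2^{i/m}\sum_{k\in J_i}\lambda_k\big(1-\kappa(t/4^k)\big).$$
This function is continuous and non-decreasing, and $H_\lambda(0)=0$.

Suppose $4^{i\ell}\le t\le4^{(i+1)\ell}$. Each block $i'<i$ contributes $2^{i'/m}$, and each block $i'>i$ contributes $0$. Hence both $(2^{1/m}-1)H_\lambda(t)$ and $t^{2\theta}$ lie in $[2^{i/m},2^{(i+1)/m}]$. With $c=2^{1/m}(2^{1/m}-1)$ we obtain
$$t^{2\theta}\le cH_\lambda(t)\le2^{2/m}t^{2\theta}.\tag{7}$$

Furthermore, $H_\lambda(t)/t$ is non-increasing. Indeed, $H_\lambda$ is constant between consecutive intervals $[4^k,2\cdot4^k]$. On such an interval, with $k\in J_i$, it is affine with intercept $H_\lambda(4^k)-2^{i/m}\lambda_k$. This intercept is non-negative because $H_\lambda(4^k)\ge2^{i/m}/(2^{1/m}-1)\ge2^{i/m}$.

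It suffices to find $\lambda$ for which the matrix $H_\lambda\circ d$ is strictly negative. For small $\zeta>0$, the function
$$h(t)=\big((1-\zeta)cH_\lambda(t)+\zeta t^{2\theta}\big)^{1/2}$$
then has all the required properties, by (7) and Schoenberg's criterion.

*Step 2 - Duality.* The matrix $H_\lambda\circ d$ depends affinely on the weights in finitely many blocks, and not on the others. These matrices thus form a compact convex set. So do the positive semidefinite matrices of trace $1$ with zero row sums. The latter are Gram matrices of families of vectors $v=(v_x)_{x\in X}$, not all zero, with $\sum_xv_x=0$. For any family of vectors write
$$Q_k(v)=\sum_{x,y}\kappa\big(d(x,y)/4^k\big)\langle v_x,v_y\rangle.$$
When $\sum_xv_x=0$,
$$-\sum_{x,y}H_\lambda(d(x,y))\langle v_x,v_y\rangle=\sum_i2^{i/m}\sum_{k\in J_i}\lambda_kQ_k(v).$$
The series converges absolutely, since $Q_k(v)$ is bounded and vanishes for large $k$.

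By the minimax theorem for bilinear forms on compact convex sets, we may let $\lambda$ depend on $v$. So fix $v\neq0$ with $\sum_xv_x=0$. It is enough to find $k_i\in J_i$ such that
$$\sum_{i\in\mathbb Z}2^{i/m}Q_{k_i}(v)>0.\tag{8}$$

*Step 3 - Coarsening.* Put $R=4^{\ell m}$. For $j\in\mathbb Z$, let $\mathcal C_j$ be the partition of $X$ into the connected components of the graph joining points at distance at most $R^j$. Its cells have diameter at most $nR^j$, and $\mathcal C_j$ refines $\mathcal C_{j+1}$.

Order $X$. Let $v^j$ be the family that has the vector $\sum_{x\in B}v_x$ at the first point of each $B\in\mathcal C_j$ and is zero elsewhere. Put
$$S_j=\sum_x\|v_x^j\|,\qquad T=\sum_{j\in\mathbb Z}2^jS_j^2.$$
We have $v^j=v$ for sufficiently negative $j$, and $v^j=0$ for sufficiently large $j$. Hence $0<T<\infty$.

The family $v^{s+1}$ arises from $v^s$ by moving each vector a distance at most $nR^{s+1}$ and adding the vectors that meet. As $\kappa$ is $1$-Lipschitz,
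$$|Q_k(v^{s+1})-Q_k(v^s)|\le2nR^{s+1}4^{-k}S_s^2.$$
Let $I_j=\{jm,\dots,(j+1)m-1\}$. If $i\in I_j$ and $k\in J_i$, then $R^j\le4^k$ and $4^{k+1}\le R^{j+1}$. For such $k$, telescoping gives
$$Q_k(v)\ge Q_k(v^{j-1})-2n\sum_{s\le j-2}R^{s+1-j}S_s^2.\tag{9}$$

*Step 4 - Selecting the Scales.* Fix $j$ and let $\mu_x=\|v_x^{j-1}\|$, so that $\mu(X)=S_{j-1}$. For $k$ as in (9), take a random partition $\mathcal P$ attaining $\varepsilon(\mu,4^k)$. Its cells have diameter at most $R^{j+1}$, so it refines $\mathcal C_{j+1}$. The families $v^{j-1}$ and $v$ have the same sum on each cell of $\mathcal C_{j+1}$. The triangle inequality therefore gives
$$\sum_{A\in\mathcal P}\Big\|\sum_{x\in A}v^{j-1}_x\Big\|\ge S_{j+1}.$$
There are at most $n$ cells, so by Cauchy–Schwarz,
$$Q_k(v^{j-1})\ge\mathbb E\sum_{A\in\mathcal P}\Big\|\sum_{x\in A}v_x^{j-1}\Big\|^2-\varepsilon(\mu,4^k)\ge\frac{S_{j+1}^2}n-\varepsilon(\mu,4^k).\tag{10}$$

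For each $i\in I_j$, choose $k_i\in J_i$ minimizing $\varepsilon(\mu,4^k)$. The $u$-th largest of these $m$ minima is a lower bound for the clustering error at $u\ell$ distinct powers of $4$. By Lemma 2 it is at most $2^{19}S_{j-1}^2/(u\ell)^2$. Summing over $u$,
$$\sum_{i\in I_j}\varepsilon(\mu,4^{k_i})\le2^{20}S_{j-1}^2/\ell^2.\tag{11}$$

*Step 5 - Summation.* For $i\in I_j$ we have $2^j\le2^{i/m}\le2^{j+1}$. Thus (9)–(11) give
$$\sum_{i\in I_j}2^{i/m}Q_{k_i}(v)\ge\frac{2^jm}nS_{j+1}^2-\frac{2^{j+21}}{\ell^2}S_{j-1}^2-2^{j+2}mn\sum_{s\le j-2}R^{s+1-j}S_s^2.$$
Sum over $j$, using $\sum_{u\ge2}2^uR^{1-u}\le8/R$:
$$\sum_i2^{i/m}Q_{k_i}(v)\ge T\Big(\frac m{2n}-\frac{2^{22}}{\ell^2}-\frac{32mn}R\Big).$$
By hypothesis, $2^{22}/\ell^2\le m/(4n)$. Also $\ell m\ge2^{12}\sqrt n$, so $R\ge(2^{11}\sqrt n)^4>128n^2$ and $32mn/R<m/(4n)$. This proves (8). ∎

### B.3 Proofs of the Existence Results

*Proof of Theorem 1(i).*

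**The Bound in Terms of $n$.** Apply Proposition 2 to $(V,d_{\mathcal G})$ with $m=1$ and $\ell=\lceil2^{12}\sqrt n\rceil$. Choose $\mathcal E:V\to\mathbb R^{n-1}$ realizing $h\circ d_{\mathcal G}$, and put $g=h^{-1}$. Then $g(s)/s$ is strictly increasing, and
$$(s/2)^{4\ell}\le g(s)\le s^{4\ell}.$$
Hence $g(4s)\le2^{12\ell}g(s)$. Apply Lemma 3 to the set $F$ of non-zero distances in $\mathcal E(V)$, which satisfies $\max F/\min F\le2\Delta$. The resulting stacked snowflake has the stated width, and $(\mathcal E,f)$ is a representation with
$$C=2^{12\ell+2}\le2^{50000\sqrt n}.$$

**The Bound in Terms of $\Delta$.** The matrix with zero diagonal and all other entries $1$ is strictly negative. So for small $\zeta>0$ there is $\mathcal E:V\to\mathbb R^{n-1}$ with
$$\|\mathcal E(u)-\mathcal E(v)\|=1+\zeta d_{\mathcal G}(u,v)\le2\qquad(u\ne v).$$
On the set $F$ of these distances put $g(s)=(s-1)/\zeta$. The function $g(s)/s$ is strictly increasing on $F$, and its maximum there is at most $\Delta$ times its minimum. Extend it to a strictly increasing function on $(0,\infty)$ with values between half that minimum and twice that maximum. Then $g(4s)\le16\Delta\,g(s)$, and Lemma 3 gives $C=64\Delta$.

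Take the better of the two representations, and implement $\mathcal E$ as in Appendix A. ∎

*Proof of Theorem 2, lower bound.* Put $m=\lceil1/\delta\rceil$ and $\ell=\lceil2^{12}\sqrt{n/m}\rceil$. Then $m\le\min\{n,2/\delta\}$ and $2^{1/m}\le2^\delta\le1+\delta$. Also $4\ell m\le2^{15}\sqrt{nm}\le2^{16}\sqrt{n/\delta}$. Apply Proposition 2. ∎

### B.4 Proofs of the Impossibility Results

For $m\ge2$, an *$(m,w)$-configuration* consists of two sets of $m$ points, called sides, with distance $w$ across the sides and $2w$ within each side. It is the metric of $K_{m,m}$ with edge weights $w$.

To put several configurations in one graph, we glue the graphs containing them at a single common vertex. We then attach pendant vertices to reach exactly $n$ vertices. Neither operation changes distances within a configuration.

The next lemma is the classical generalized roundness inequality of Euclidean space (Enflo, 1969).

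**Lemma 4 (Bipartite Obstruction).** Let $x_1,\dots,x_m,y_1,\dots,y_m\in\mathbb R^N$ with $m\ge2$. Let $a$ be the largest distance across the two sides, and let $b$ be the smallest distance within a side. Then $b\le\big(1+\frac1{2(m-1)}\big)a$.

*Proof.* Expanding the squares gives
$$\sum_{i,j}\|x_i-y_j\|^2-\sum_{i<j}\big(\|x_i-x_j\|^2+\|y_i-y_j\|^2\big)=\Big\|\sum_ix_i-\sum_iy_i\Big\|^2\ge0.$$
Thus $m(m-1)b^2\le m^2a^2$, and the claim follows from $\sqrt{1+u}\le1+u/2$. ∎

*Proof of Proposition 1.* The graph contains an $(m,1)$-configuration. Define $a,b$ for its image as in Lemma 4. Then $f(a)=1$ and $f(b)=2$, so $0<b-a\le a/(2(m-1))$. Since $\log_2f$ is concave,
$$\frac{\log_2f(a)-\log_2f(a/2)}{a/2}\ge\frac1{b-a}\ge\frac{2(m-1)}a.$$
Hence $f(a)\ge2^{m-1}f(a/2)$, and (2) gives $C\ge2^{m-2}$. ∎

**Lemma 5 (Chained Obstructions).** Suppose $\mathcal G$ contains an $(m_k,w_k)$-configuration for each $k=0,\dots,q$, where $w_{k+1}<2w_k$ and $\sum_{k<q}1/(m_k-1)\le1$. Then every representation with a non-decreasing profile has $C\ge w_q/(2w_0)$.

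*Proof.* Define $a_k,b_k$ for the image of the $k$-th configuration as in Lemma 4. Since $f(a_{k+1})=w_{k+1}<2w_k=f(b_k)$, we have
$$a_{k+1}<b_k\le e^{1/(2(m_k-1))}a_k.$$
Thus $a_q\le\sqrt e\,a_0\le2a_0$. By (2), $w_q=f(a_q)\le f(2a_0)\le2Cw_0$. ∎

*Proof of Theorem 1(ii).* Put $m=\lfloor\sqrt{n/2}\rfloor\ge2$, $q=m-1$, $m_k=m$ and $w_k=(3/2)^k$. The configurations use at most $2m^2\le n$ vertices. Lemma 5 gives $C\ge\frac12(3/2)^{m-1}=\frac13(3/2)^m$. ∎

*Proof of Theorem 1(iii).* For $0\le k\le q$ put $w_k=2^k+1$ and $m_k=(q-k+1)^2+1$. These numbers satisfy the hypotheses of Lemma 5. Replacing every edge of $K_{m_k,m_k}$ by a path of length $w_k$ gives an unweighted graph that contains an $(m_k,w_k)$-configuration and has at most $m_k^2w_k$ vertices. The total number of vertices is at most
$$2^{q+2}\sum_{s\ge1}(s^2+1)^22^{-s}=O(2^q).$$
For large $n$ we can therefore choose $q$ with $2^q=\Omega(n)$, and Lemma 5 gives $C\ge2^q/4$. ∎

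*Proof of Theorem 2, upper bound.* Put $q=\lceil\sqrt{\delta n}/4\rceil$. Then $q\le\max\{1,\sqrt{\delta n}/2\}$, so $q\le\sqrt{\delta n}$ and $q\le n/4$. Hence $m=\lfloor n/(2q)\rfloor$ satisfies $m\ge2$ and $m\ge n/(4q)$.

Take an $n$-point metric space containing an $(m,2^k)$-configuration for each $0\le k<q$. Let $h$ be as in the definition of $\theta^\star(n,\delta)$, with exponent $\theta$. Lemma 4 gives $h(2^{k+1})\le e^{1/m}h(2^k)$. Thus
$$2^{q\theta}\le h(2^q)\le e^{q/m}h(1)\le e^{q/m+\delta}.$$
It follows that $\theta\ln2\le1/m+\delta/q\le8\sqrt{\delta/n}$, and $8/\ln2<12$. ∎

### B.5 Proof of Theorem 3

**Constructing the Embedding.** Take the low-distortion embedding of Appendix A, in dimension at least $2$. Multiply it by $2$ and perturb it slightly. Equality of the distances of two different pairs is a non-trivial polynomial condition, so we may make all $\binom n2$ Euclidean distances $s_i$ distinct. The corresponding graph distances $y_i$ satisfy $s_i/\alpha\le y_i\le s_i$, where $1\le\alpha=O(\log n)$.

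**Implementing the Profile.** Choose disjoint intervals $(\tau_i^-,\tau_i^+)\ni s_i$ with $\tau_i^-\ge s_i/2$. Put
$$\chi_i(s)=e^{-(s/\tau_i^+)^p}-e^{-(s/\tau_i^-)^p}\ge0,\qquad f(s)=\frac s{2\alpha}+\sum_i\gamma_i\chi_i(s).$$
This has the signed form (3) with width $n(n-1)$. As $p\to\infty$, the matrix $(\chi_i(s_j))$ tends to the identity. For large $p$ the equations $f(s_j)=y_j$ thus have a solution, and $\gamma_i\to y_i-s_i/(2\alpha)$. Fix $p\ge2$ so large that $0<\gamma_i<s_i$ for all $i$.

Let $\xi$ be a positive random variable with $\mathbb P(\xi>u)=e^{-u^p}$. Then $\chi_i(s)=\mathbb P(\tau_i^-<s/\xi<\tau_i^+)$. These events are disjoint, and $s_i\le2s/\xi$ on the $i$-th one. Hence
$$\sum_is_i\chi_i(s)\le2s\,\mathbb E[1/\xi]=2s\,\Gamma(1-1/p)\le2\sqrt\pi\,s.$$
So $s/(2\alpha)\le f(s)\le5s$ for all $s\ge0$, and (1) holds with $C=10\alpha$.

**The Lower Bound.** We adapt the expander argument of Linial, London & Rabinovich (1995). Take a representation of the $16$-regular graph of Appendix A. Let $t$ be the largest Euclidean length of the image of an edge, so that $f(t)=1$. The eigenvalue bound gives
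$$\frac1{n^2}\sum_{u,v}\|\mathcal E(u)-\mathcal E(v)\|^2\le\frac2{\#E}\sum_{\{u,v\}\in E}\|\mathcal E(u)-\mathcal E(v)\|^2\le2t^2.$$
At least half of the ordered pairs therefore have $\|\mathcal E(u)-\mathcal E(v)\|\le2t$. For such a pair, in dimension at least $2$, some point is at distance exactly $t$ from both images. Then (1) gives $d_{\mathcal G}(u,v)\le2C$.

Some ball of radius $2C$ in the graph thus contains at least $n/2$ vertices. It contains at most $17^{2C}$ vertices, so $C\ge\frac12\log_{17}(n/2)$. ∎
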